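# Adiabatic Persistent Contrastive Divergence without Mixing: Global Learning on Hyperfinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns maximum likelihood learning of graphical models with latent variables by persistent Markov chains, which replace the intractable expectation (E) and maximization (M) steps by a few Gibbs sweeps. Such schemes face two obstacles: the chains can mix exponentially slowly, and the likelihood is not concave. We prove that both can be overcome on grids, bounded-degree planar graphs and every other hyperfinite class of bounded-degree graphs. We run Adiabatic Persistent Contrastive Divergence with infrequent E steps and Gaussian noise in the M step. It reaches the *global* maximum of the true marginal log-likelihood over a parameter box, up to $\varepsilon$ per site, after a number of sweeps that *does not depend on the size of the model*. This holds at every temperature and for every hidden set, data distribution and initialization. We also prove a converse: on any bounded-degree class that is not hyperfinite, no local learning rule has such a guarantee.

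## 1 Introduction

Undirected graphical models with latent variables, such as hidden Markov random fields and Deep Boltzmann Machines (DBM) [1], are usually fitted by maximizing the marginal likelihood. Its gradient is a difference of two intractable expectations. One is over the hidden variables given the data (E step), and the other is over the whole model (M step). Younes [2, 3] and Tieleman [4] estimated such expectations with persistent Markov chains (MC), which advance only a few cycles between parameter updates.

Jang, Choi, Yi and Shin [5] run incomplete MCs in both steps, on two time-scales. They call the scheme *Adiabatic Persistent Contrastive Divergence* (APCD), and prove that it approaches the stationary points of the marginal likelihood if its iterates stay bounded. Their theorem gives no running time and does not say how good the limit is, and they identify slow mixing as a practical obstacle. This leaves the question behind the method open: *when do a few MC cycles suffice to learn a large latent variable model well?*

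In this paper, we answer the question for bounded-degree graphs, with accuracy measured in log-likelihood per site. We consider a noisy version of APCD, which we call *thermal APCD*. A class of graphs is *hyperfinite* if its members fall into pieces of bounded size after an arbitrarily small number of edges per site is deleted. Our results are as follows.

* On a hyperfinite class, thermal APCD comes within $\varepsilon$ per site of the global maximum. The numbers of iterations and of samples are independent of the size of the graph (Theorem 1). We make no assumption on mixing or identifiability, and the data need not come from the model.
* On every other class, no local learning rule can do this (Theorem 2). Thus thermal APCD learns all models on a class whenever any local rule does.

Finite-time guarantees for MC-based likelihood learning have relied on fast mixing or contraction. Domke [6] restricts the parameters to a fast-mixing set. The analyses of contrastive divergence in [7, 8] need a chain length governed by a spectral gap, and [9] treats a diffusion model of persistent contrastive divergence under conditions that make it exponentially ergodic. Global guarantees for noisy gradient methods [10] assume unbiased gradients and involve a spectral gap that can be exponentially small in the dimension. We know of no earlier size-independent guarantee for persistent chains without a mixing assumption, even when no variable is hidden.

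There are also algorithms designed around small separators. Cutting the graph and solving the pieces by brute force is classical [11, 12], and it attains our accuracy with better constants. El Alaoui and Montanari [13] show that local algorithms are near-optimal for Bayesian estimation on amenable graphs. Our subject is the persistent chain method itself, which is never given a partition and never evaluates a likelihood.

Several ingredients are borrowed. Alternating between parameters and hidden variables is data augmentation [14], which was used for likelihood maximization in [15]. Langevin updates driven by short chains were proposed in [16]. The use of relative entropy per site to study Gibbs samplers at all temperatures is due to Holley [17]; see [18] for recent algorithmic uses of chains that have not mixed. We also use the erasure approach to strong data processing [19] and the convex analysis of Langevin updates in [20]. The new difficulty is that the likelihood contains the log partition function, which is not a local function of the parameters and whose gradient the chains need not estimate accurately.

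## 2 Preliminaries

### 2.1 Graphical model

**Exponential family.** Let $G=(V,E)$ be a graph with $n$ sites and maximum degree at most $\Delta$. Site $u$ carries a variable $x_u=(v_u,h_u)$ with at most $q$ values. Here $v_u$ is visible, $h_u$ is hidden, and either part may be trivial. There are $d$ potentials $\phi_\alpha(x)\in[-1,1]$. Each depends only on a nonempty clique $S_\alpha$ of $G$, called its *scope*. The model is
$$p_\theta(x)=\exp\{\langle\theta,\phi(x)\rangle-A(\theta)\},\qquad \theta\in\Theta:=[-B,B]^d,$$
where $A$ is the log partition function. Each site lies in at most $D$ scopes, so $d\le Dn$. We take $D\ge\Delta+1$ and $B\ge1$, and speak of a *$(q,D,B)$-model*. The constant $B$ plays the role of an inverse temperature and is arbitrary.

With $C:=\log q+2BD$, we have
$$-\log p_\theta(x)\le Cn,\qquad |\log p_\theta(x)-\log p_{\theta'}(x)|\le2\|\theta-\theta'\|_1. \tag{1}$$
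The same bounds hold for the marginal $p_\theta(v)=\sum_hp_\theta(v,h)$.

**Hyperfinite graphs.** Let $s_G(\delta)$ be the least $s$ such that $V$ has a partition into blocks of at most $s$ sites, with at most $\delta n$ edges between different blocks. A class $\mathcal G$ is *hyperfinite* if $\sup_{G\in\mathcal G}s_G(\delta)<\infty$ for every $\delta>0$. Lattices are hyperfinite, and so are bounded-degree graphs excluding a fixed minor [21].

**Gibbs sweeps.** Fix a proper coloring of $G$ with $\Delta+1$ colors, and order the sites color by color. The sweep $K^M_\theta$ resamples each $x_u$ in turn from its conditional law under $p_\theta$. The sweep $K^E_{\theta,v}$ does the same for each $h_u$, with $v$ clamped. They preserve $p_\theta(x)$ and $p_\theta(h|v)$, respectively.

### 2.2 Marginal likelihood

Let $P$ be any distribution on visible configurations. It may be a population or the empirical distribution of a training set. Define
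$$l(\theta)=\mathbb E_{v\sim P}\log p_\theta(v),\qquad \operatorname{gap}(\theta)=\frac1n\Big(\max_{\Theta}l-l(\theta)\Big)\in[0,C].$$
Equivalently, $\operatorname{gap}(\theta)$ is the excess of $\mathrm{KL}(P\|p_\theta)$ over its minimum, per site.

A *learning rule* maps samples from $P$ and internal randomness to a point of $\Theta$. It has *radius* $L$ if, for each value of the randomness, $\theta_\alpha$ depends on the samples only at sites within distance $L$ of $S_\alpha$. Such a rule may know the whole graph and all potentials, and may use unlimited computation.

## 3 Thermal adiabatic persistent contrastive divergence

We first give the algorithm and then state its guarantee and the converse.

### 3.1 Algorithm description

Let $\operatorname{Fold}:\mathbb R\to[-B,B]$ be the identity on $[-B,B]$, extended by repeated reflection at $\pm B$. It acts on vectors coordinatewise.

> **Algorithm 1 (Thermal APCD).**
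>
> **Input:** independent samples $v^1,\dots,v^N$ from $P$, a rate $a\in(0,1)$ and a step-size $b>0$.
>
> **Initialize:** fix $\theta_0\in\Theta$, $x_0$ and $\mathbf h_0=(h^1_0,\dots,h^N_0)$ arbitrarily.
>
> At each iteration $t=0,1,\dots$:
>
> ***E.1.*** Toss one coin with heads probability $a$. On heads, draw $h^j_{t+1}\sim K^E_{\theta_t,v^j}(h^j_t,\cdot)$ independently for all $j$. On tails, set $\mathbf h_{t+1}=\mathbf h_t$.
>
> ***E.2.*** Set $\hat\mu_{t+1}=\frac1N\sum_{j=1}^N\phi(v^j,h^j_{t+1})$.
>
> ***M.1.*** Draw $x_{t+1}\sim K^M_{\theta_t}(x_t,\cdot)$.
>
> ***M.2.*** With a fresh standard Gaussian vector $\xi_t$, set
> $$\theta_{t+1}=\operatorname{Fold}\Big(\theta_t+b\big(\hat\mu_{t+1}-\phi(x_{t+1})\big)+\sqrt{2b/N}\,\xi_t\Big).$$

**E step.** APCD moves $\hat\mu$ a fraction $a$ of the way towards its new value. Here the hidden chains advance, and $\hat\mu$ moves the whole way, with probability $a$.

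**M step.** This is the persistent contrastive divergence update with one chain and one sweep. Noise is added, and the parameter is reflected into the box. An iteration costs $O(Nn)$ operations.

Let $t_1<t_2<\cdots$ be the iterations at which the coin shows heads. *Round* $r$ consists of the iterations $t_r,\dots,t_{r+1}-1$, and its output is $\theta^{[r]}:=\theta_{t_{r+1}}$. This output is available after at most $(r+1)/a$ iterations in expectation.

### 3.2 Convergence analysis

**Theorem 1.** *Consider a $(q,D,B)$-model on $G$. Let $\delta,\delta'>0$, $s\ge s_G(\delta)$ and $s'\ge s_G(\delta')$, and suppose that $bN\le1$. Put*
$$\gamma_E=e^{-2BD^2Ns},\qquad\gamma_M=e^{-2BD^2s'},\qquad \eta=8BD\delta'+\frac{17D\sqrt{bN}+Ca}{\gamma_M}+2B^2D\,\frac ab .$$
*Then, for every $P$, every initialization and every $r\ge1$,*
$$\mathbb E\operatorname{gap}(\theta^{[r]})\le 20BD\delta+\frac{D(6+\log (2BN))}{N}+C\sqrt{\frac{Ds\log (2BN)}{N}}+\frac{\eta}{\gamma_E}+C(1-\gamma_E)^{r-1}. \tag{2}$$
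*In particular, let $\mathcal G$ be hyperfinite and $\varepsilon>0$. There are $N,a,b,r_0$, depending only on $(\mathcal G,q,D,B,\varepsilon)$, such that $\mathbb E\operatorname{gap}(\theta^{[r]})\le\varepsilon$ for all $r\ge r_0$ and all $(q,D,B)$-models on graphs in $\mathcal G$.*

The last assertion follows from (2) by choosing $\delta,N,\delta',b,a,r_0$ in this order. Each choice makes further terms small without changing the earlier ones. The expected running time is therefore linear in $n$. The term $a/b$ in $\eta$ is the time-scale separation of [5], with the E step on the slower scale.

The next theorem shows that hyperfiniteness is exactly the right hypothesis.

**Theorem 2.** *For a class $\mathcal G$ of graphs of bounded degree, the following are equivalent.*

1. *$\mathcal G$ is hyperfinite.*
2. *For all $q,D,B,\varepsilon$, there are $N,a,b,r$ such that $\mathbb E\operatorname{gap}(\theta^{[r]})\le\varepsilon$ for every $(q,D,B)$-model on a graph in $\mathcal G$ and every $P$.*
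3. *For all $q,D,B,\varepsilon$, there is $L$ such that every $(q,D,B)$-model on a graph in $\mathcal G$ has a learning rule of radius $L$ with expected gap at most $\varepsilon$ for every $P$.*

We remark that the constants in Theorem 1 are far from practical. If $s_G(\delta)$ is polynomial in $1/\delta$, then (2) gives $\operatorname{poly}(1/\varepsilon)$ samples but $\exp\exp(\operatorname{poly}(1/\varepsilon))$ iterations. We do not know whether the second exponential is needed. A polynomial dependence is ruled out for all algorithms, local or not.

**Proposition 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are constants $q,D,B$ and $\varepsilon_0>0$ such that no randomized polynomial-time algorithm has expected gap at most $\varepsilon_0$ on all $(q,D,B)$-models. Moreover, none has expected gap at most $\varepsilon$ in time $\operatorname{poly}(n,1/\varepsilon)$, even on graphs with $s_G(\delta)\le5/\delta$ for all $\delta\le1$.*

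Complete proofs are in the appendix. We outline the proof of Theorem 1 here.

**Proof sketch.** The chains may stay in a wrong phase for the whole run, so we do not compare the updates with the true gradient. We instead track relative entropy per site with respect to the posterior
$$\pi(d\theta,\mathbf h)\propto\prod_{j=1}^Np_\theta(v^j,h^j)\,d\theta,\qquad\theta\in\Theta. \tag{3}$$

First, a sweep forgets any given block with a probability $\gamma$ that does not depend on $n$. It therefore contracts relative entropy by the factor $1-\gamma$, up to a boundary error. That error also carries the factor $\gamma$, so it remains small after many sweeps.

Second, the Gaussian noise hides the state of the M chain from the parameter. Even given the entire parameter history, that chain stays close to $p_{\theta_t}$ in relative entropy per site. It thus supplies an approximate *subgradient* of the convex function $A$.

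Third, $\pi(\theta|\mathbf h)$ is log-concave, and approximate subgradients suffice to sample it to small relative entropy per site. Each round then contracts the relative entropy to $\pi$, and any law close to $\pi$ nearly maximizes the likelihood. The M chain is analyzed with much larger blocks than the E step, so that its error is small compared with $\gamma_E$.

## 4 Examples

### 4.1 Shallow models

The synthetic experiments of [5] use a binary pairwise model on a square grid, with couplings of both signs and a random hidden set. Here $q=2$ and $D=5$, and cutting the grid into squares gives $s_G(\delta)\le\lceil2/\delta\rceil^2$. Theorem 1 applies to every hidden set. For large $B$, the box $\Theta$ contains the low-temperature Ising model, whose single-site dynamics needs time $e^{\Omega(\sqrt n)}$ to mix [22]. Learning to any fixed accuracy per site nevertheless takes $O(1)$ sweeps. Planar graphs of bounded degree also have $s_G(\delta)=O(\delta^{-2})$ [11].

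### 4.2 Deep models

Consider a DBM for images with local receptive fields, a bounded number of channels and no weight sharing. Taking the layer index as a third coordinate places its units on $\mathbb Z^3$, with boundedly many units per point and edges of bounded length. A randomly shifted partition into cubes of side $\ell$ cuts each edge with probability $O(1/\ell)$. Hence $s_G(\delta)=O(\delta^{-3})$. The number of sweeps in Theorem 1 depends neither on the image size nor on the depth, and no pretraining is required.

## 5 Conclusion

Incomplete MCs in both the E and M steps suffice for global learning of latent variable models, in a size-independent number of sweeps, exactly on the hyperfinite classes of bounded-degree graphs. The chains need to equilibrate only their free energy per site, which can happen long before they mix. It remains open whether the bound can be made singly exponential, and whether the sampling noise of the original APCD can replace the injected noise.

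## Appendix: Proofs

Section A gives two general entropy inequalities. Section B applies them to thermal APCD, and Section C proves the lower bounds.

## A Preliminary: two entropy inequalities

We write $\mathrm{KL}(\nu_{Y|Z}\|\pi_{Y|Z})$ for conditional relative entropy, averaged under $\nu$. We use the chain rule, data processing and joint convexity. By convexity, conditioning $\nu$ on further variables, with the reference unchanged, can only increase this quantity.

**Lemma A.1.** *Let $\lambda=\lambda_1\otimes\cdots\otimes\lambda_m$ be a product of probability measures on standard Borel spaces. Let $\pi=e^{\Psi}\lambda$ be a probability measure such that changing the coordinate $z_i$ alone changes $\Psi$ by at most $w_i$. Let $Q=\mathbb E_\omega Q_\omega$ be a finite mixture of Markov kernels into any space. Suppose that $Q_\omega(z,\cdot)$ does not depend on $(z_i)_{i\in J(\omega)}$, and that $\Pr[i\in J]\ge\gamma$ for all $i$, where $0<\gamma<1$. Then, for every $\nu$,*
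$$\mathrm{KL}(\nu Q\|\pi Q)\le(1-\gamma)\,\mathrm{KL}(\nu\|\pi)+2\gamma\sum_iw_i .$$

*Proof.* Assume $\mathrm{KL}(\nu\|\pi)<\infty$. By discarding elements of $J$ at random, we may assume $\Pr[i\in J]=\gamma$ for all $i$. Convexity, data processing and the chain rule give
$$\mathrm{KL}(\nu Q\|\pi Q)\le\mathbb E\,\mathrm{KL}(\nu_{J^c}\|\pi_{J^c})=\mathrm{KL}(\nu\|\pi)-\mathbb E\,\mathrm{KL}(\nu_{J|J^c}\|\pi_{J|J^c}).$$
The density of $\pi_{J|J^c}$ with respect to $\lambda_J$ is at most $\exp\sum_{i\in J}w_i$. Hence
$$\mathrm{KL}(\nu_{J|J^c}\|\pi_{J|J^c})\ge\mathrm{KL}(\nu_{J|J^c}\|\lambda_J)-\sum_{i\in J}w_i\ge\sum_{i\in J}\big(\mathrm{KL}(\nu_{i|1,\dots,i-1}\|\lambda_i)-w_i\big).$$
For the last inequality, expand by the chain rule in increasing order of $i\in J$. The term for $i$ conditions on a set of coordinates containing $1,\dots,i-1$.

The expectation of the right side is $\gamma(\mathrm{KL}(\nu\|\lambda)-\sum_iw_i)$. Since $\int e^\Psi d\lambda=1$, we have $|\Psi|\le\sum_iw_i$. Thus $\mathrm{KL}(\nu\|\lambda)\ge\mathrm{KL}(\nu\|\pi)-\sum_iw_i$, and the claim follows. $\square$

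Let $\operatorname{Ent}(\rho)=\int\rho\log\rho$, and let $W_2$ be the quadratic Wasserstein distance.

**Lemma A.2.** *Let $\rho,\pi$ be probability measures on $\Theta$ with $\operatorname{Ent}(\pi)<\infty$. Let $\rho'$ be the law of $\operatorname{Fold}(Y+\sigma\xi)$, where $Y\sim\rho$, $\sigma>0$, and $\xi$ is an independent standard Gaussian vector. Then*
$$W_2^2(\rho',\pi)\le W_2^2(\rho,\pi)+\sigma^2\big(\operatorname{Ent}(\pi)-\operatorname{Ent}(\rho')\big).$$

*Proof.* On a compact Riemannian manifold without boundary and with nonnegative Ricci curvature, the heat flow $\partial_t\rho_t=\nabla^2\rho_t$ satisfies
$$W_2^2(\rho_t,\pi)\le W_2^2(\rho_0,\pi)+2t\big(\operatorname{Ent}(\pi)-\operatorname{Ent}(\rho_t)\big);$$
see [23, (1.15), Proposition 3.1 and Theorem 3.3]. We use this on the flat torus $(\mathbb R/4B\mathbb Z)^d$ with $t=\sigma^2/2$.

The box $\Theta$ is the quotient of the torus by the group generated by the reflections $y_\alpha\mapsto2B-y_\alpha$, and $\operatorname{Fold}$ is the quotient map. Lift a measure on $\Theta$ by applying a uniformly random group element. Lifting lowers $\operatorname{Ent}$ by $d\log2$, and it takes $\rho'$ to the heat flow of the lift of $\rho$. It also preserves $W_2$: a coupling lifts by applying the same group element to both points, and $\operatorname{Fold}$ is 1-Lipschitz. $\square$

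## B Proof of Theorem 1

In Steps 1–4 we condition on $v^1,\dots,v^N$, and $\pi$ is the posterior (3). Put $\sigma=\sqrt{2b/N}$. Since $\operatorname{Fold}$ is 1-Lipschitz in each coordinate and $bN\le1$, for any fixed sequence of coins we have
$$\mathbb E\|\theta_{t+1}-\theta_t\|_1\le d(2b+\sigma)\le\tfrac72\,d\sqrt{bN}. \tag{4}$$

***Step 1: One sweep contracts relative entropy up to a boundary term.***

Take a partition $V_1,\dots,V_m$ into blocks of size at most $s$, with at most $\delta n$ crossing edges. Call a potential *cut* if its scope meets more than one block. Let $k_i$ be the number of cut potentials whose scope meets $V_i$. Scopes are cliques, so every site in a cut scope is an endpoint of a crossing edge. Therefore
$$\sum_ik_i\le2D\delta n,\qquad\#\{\text{cut potentials}\}\le D\delta n. \tag{5}$$
Let $p^i_\theta$ be the model on $V_i$ formed by the potentials with scope inside $V_i$, and let $A_i$ be its log partition function.

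Every conditional law used in a sweep is at least $\kappa:=e^{-2BD}$ times the uniform law. We may therefore perform the update at $u$ as follows. With probability $\kappa$ it is *blind* and draws a uniform value. Otherwise it draws from the residual law, which depends only on the neighbors of $u$ and on the $\theta_\alpha$ with $u\in S_\alpha$. These choices are independent of each other, of the state and of $\theta$.

Call a block *forgotten* if the updates at its sites and at all their neighbors are blind. There are at most $Ds$ such sites, so this has probability at least $\kappa^{Ds}$. No update reads a variable of a forgotten block, or a parameter whose scope meets it. Given the blind choices, the outcome of the sweep thus depends neither on those parameters nor on the initial values in the forgotten blocks.

*The M sweep.* We have $p_\theta=e^\Psi\bigotimes_ip^i_\theta$, where $\Psi$ is a constant plus the sum of the cut terms $\theta_\alpha\phi_\alpha$. Lemma A.1 applies with $w_i=2Bk_i$. Using the partition for $(\delta',s')$ in place of $(\delta,s)$, we obtain, for all $\nu$ and all $\theta\in\Theta$,
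$$\mathrm{KL}(\nu K^M_\theta\|p_\theta)\le(1-\gamma_M)\mathrm{KL}(\nu\|p_\theta)+8\gamma_MBD\delta'n. \tag{6}$$

*The E sweep.* Let $Q$ be the kernel that takes $(\theta,\mathbf h)$ to the outcome $\mathbf h'$ of the $N$ sweeps in E.1. Then $\pi Q=\pi_{\mathbf h}$, the marginal of $\pi$. Use the partition for $(\delta,s)$, and assign each parameter to one block that meets its scope. Let $z_i$ consist of the parameters assigned to $V_i$ and the hidden variables of $V_i$ in all $N$ chains. Define
$$\lambda_i\propto\prod_jp^i_\theta(v^j_{V_i},h^j_{V_i}),$$
which is uniform in the cut parameters. Then $\pi=e^\Psi\bigotimes_i\lambda_i$, where
$$\Psi=\sum_j\sum_{\alpha\text{ cut}}\theta_\alpha\phi_\alpha(v^j,h^j)-N\Big(A(\theta)-\sum_iA_i(\theta)\Big)+\text{const}.$$

Changing $z_i$ changes the first term by at most $2BNk_i$. For the second term, let $A_{-i}$ be the log partition function of the model on $V\setminus V_i$ formed by the potentials that avoid $V_i$. Deleting the $k_i$ cut potentials gives $|A-A_i-A_{-i}|\le Bk_i$. Neither $A_{-i}$ nor any $A_{i'}$ with $i'\ne i$ depends on $z_i$. So the second term also changes by at most $2BNk_i$, and we may take $w_i=4BNk_i$.

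A block is forgotten in all $N$ sweeps with probability at least $\kappa^{NDs}=\gamma_E$. Lemma A.1 and (5) give, for every law $\nu$ of $(\theta,\mathbf h)$,
$$\mathrm{KL}(\nu Q\|\pi_{\mathbf h})\le(1-\gamma_E)\mathrm{KL}(\nu\|\pi)+16\gamma_EBD\delta Nn. \tag{7}$$

***Step 2: The M chain follows the moving parameter.***

Fix any deterministic sequence of coins. Let $\mathcal F_t$ be generated by $\theta_0,\dots,\theta_t$ and $\mathbf h_0,\dots,\mathbf h_{t+1}$. It does not include the states of the M chain. Define
$$\zeta_t=\operatorname{Law}(x_{t+1}\mid\mathcal F_t),\qquad e_t=\mathbb E\,\mathrm{KL}(\zeta_t\|p_{\theta_t}).$$
We claim that
$$e_t\le n\Big(C(1-\gamma_M)^t+8BD\delta'+\frac{8D\sqrt{bN}}{\gamma_M}\Big). \tag{8}$$

Let $\zeta_t^+=\operatorname{Law}(x_{t+1}\mid\mathcal F_t,\theta_{t+1})$. The variable $\mathbf h_{t+2}$ is drawn from $(\theta_{t+1},\mathbf h_{t+1})$ with fresh randomness. Hence $\zeta_t^+$ is also the law of $x_{t+1}$ given $\mathcal F_{t+1}$, and
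$$\zeta_{t+1}=\zeta_t^+K^M_{\theta_{t+1}}.$$
By the chain rule,
$$\mathbb E\,\mathrm{KL}(\zeta_t^+\|p_{\theta_t})=e_t+I(x_{t+1};\theta_{t+1}\mid\mathcal F_t).$$
Given $\mathcal F_t$, the parameter $\theta_{t+1}$ is a function of $-b\phi(x_{t+1})+\sigma\xi_t$. The mutual information is therefore at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(-b\phi(x_{t+1}),\sigma^2I)\,\big\|\,\mathcal N(0,\sigma^2I)\big)\le\frac{b^2d}{2\sigma^2}=\frac{bNd}4.$$
By (1) and (4), replacing the reference $p_{\theta_t}$ by $p_{\theta_{t+1}}$ adds at most $7d\sqrt{bN}$. Applying (6) conditionally on $\mathcal F_{t+1}$ now gives
$$e_{t+1}\le(1-\gamma_M)\big(e_t+8d\sqrt{bN}\big)+8\gamma_MBD\delta'n .$$
Since $e_0\le Cn$ by (1), the claim (8) follows.

***Step 3: A round approximately samples $\pi(\theta|\mathbf h)$.***

Let $\mathbf H_r=\mathbf h_{t_r+1}$ be the hidden state during round $r$, and let $\nu^r$ be the law of $(\theta^{[r]},\mathbf H_r)$. We claim that
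$$\mathrm{KL}(\nu^r_{\theta|\mathbf h}\|\pi_{\theta|\mathbf h})\le\eta Nn. \tag{9}$$

Fix the coins up to and including iteration $t_r$, and consider the run in which all later coins show tails. Step 2 applies to this run. Given $\mathbf H_r=\mathbf h$, the target $\pi^{\mathbf h}:=\pi(\cdot|\mathbf h)$ has density proportional to $e^{-NU}$ on $\Theta$, where
$$U(\theta)=A(\theta)-\langle\hat\mu,\theta\rangle,\qquad\hat\mu=\frac1N\sum_j\phi(v^j,h^j).$$
The function $U$ is 2-Lipschitz for the $\ell_1$ norm. For $k\ge0$, let $\rho_k^{\mathbf h}$ be the law of $\theta_{t_r+k}$ given $\mathbf H_r=\mathbf h$. Put
$$\mathcal W_k=\mathbb E\,W_2^2(\rho_k^{\mathbf H_r},\pi^{\mathbf H_r}),\qquad\Lambda_k=\mathbb E\,\mathrm{KL}(\rho_k^{\mathbf H_r}\|\pi^{\mathbf H_r}).$$

Fix $k$ and write $t=t_r+k$. Using $(\theta_t,\mathbf H_r)$ and fresh randomness, draw $\theta^\circ\sim\pi^{\mathbf H_r}$ so that, given $\mathbf H_r$, the pair $(\theta_t,\theta^\circ)$ is an optimal coupling. The law of $x_{t+1}$ given $(\mathcal F_t,\theta^\circ)$ is still $\zeta_t$. The inequality $\mathrm{KL}(\zeta_t\|p_{\theta^\circ})\ge0$ can be rewritten as
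$$\langle\theta^\circ-\theta_t,\mathbb E_{\zeta_t}\phi\rangle\le A(\theta^\circ)-A(\theta_t)+\mathrm{KL}(\zeta_t\|p_{\theta_t}).$$
So the vector $g=\hat\mu-\phi(x_{t+1})$ satisfies
$$\mathbb E\langle g,\theta_t-\theta^\circ\rangle\le\mathbb E[U(\theta^\circ)-U(\theta_t)]+e_t.$$
Let $Y=\operatorname{Fold}(\theta_t+bg)$. Since $\operatorname{Fold}$ is 1-Lipschitz and fixes $\theta^\circ$, and $\|g\|_2^2\le4d$,
$$\mathbb E\|Y-\theta^\circ\|_2^2\le\mathcal W_k+2b\big(\mathbb E[U(\theta^\circ)-U(\theta_t)]+e_t\big)+4b^2d .$$

By the reflection symmetry of the Gaussian, $\theta_{t+1}$ has the same law as $\operatorname{Fold}(Y+\sigma\xi_t)$ given $\mathbf H_r$. Lemma A.2, applied conditionally on $\mathbf H_r$, gives
$$\mathcal W_{k+1}\le\mathbb E\|Y-\theta^\circ\|_2^2+\frac{2b}N\,\mathbb E\big[\operatorname{Ent}(\pi^{\mathbf H_r})-\operatorname{Ent}(\rho_{k+1}^{\mathbf H_r})\big].$$
We also have the identity
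$$\Lambda_{k+1}=\mathbb E\big[\operatorname{Ent}(\rho_{k+1}^{\mathbf H_r})-\operatorname{Ent}(\pi^{\mathbf H_r})\big]+N\,\mathbb E[U(\theta_{t+1})-U(\theta^\circ)].$$
By (4), $\mathbb E[U(\theta_{t+1})-U(\theta_t)]\le7d\sqrt{bN}$, and $2bd\le2d\sqrt{bN}$. Combining the last three displays yields
$$\frac{\Lambda_{k+1}}N\le\frac{\mathcal W_k-\mathcal W_{k+1}}{2b}+e_{t_r+k}+9d\sqrt{bN}. \tag{10}$$

The actual round has length $k+1$ with probability $a(1-a)^k$, independently of the run above, and it agrees with that run until it ends. These weights decrease in $k$, so
$$\sum_{k\ge0}a(1-a)^k(\mathcal W_k-\mathcal W_{k+1})\le a\mathcal W_0\le4aB^2d .$$
Also $\sum_ka(1-a)^k(1-\gamma_M)^{t_r+k}\le a/\gamma_M$. Averaging (10) and using (8) gives
$$\sum_{k\ge0}a(1-a)^k\Lambda_{k+1}\le\eta Nn.$$
By convexity, removing the conditioning on the length of the round and on the earlier coins can only decrease the conditional relative entropy. This proves (9).

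***Step 4: The rounds approach the posterior.***

Let $F_r=\mathrm{KL}(\nu^r\|\pi)/(Nn)$. The chain rule and (9) give
$$F_r\le\frac{\mathrm{KL}(\nu^r_{\mathbf h}\|\pi_{\mathbf h})}{Nn}+\eta .$$
By (1), every value of $\pi_{\mathbf h}$ is at least $e^{-CNn}$, so $F_1\le C+\eta$. Since $\nu^{r+1}_{\mathbf h}=\nu^rQ$, inequality (7) gives
$$F_{r+1}\le(1-\gamma_E)F_r+16\gamma_EBD\delta+\eta.$$
Therefore
$$F_r\le C(1-\gamma_E)^{r-1}+16BD\delta+\eta/\gamma_E. \tag{11}$$

***Step 5: From the posterior to the likelihood.***

Let $l_N(\theta)=\frac1N\sum_j\log p_\theta(v^j)$. The $\theta$-marginal of $\pi$ is proportional to $e^{Nl_N}$. Let $\mathrm{unif}$ be the uniform law on $\Theta$. Data processing and $\mathrm{KL}(\nu^r_\theta\|\mathrm{unif})\ge0$ give
$$NnF_r\ge-N\,\mathbb E_{\nu^r}l_N+\log\mathbb E_{\mathrm{unif}}\,e^{Nl_N}.$$
The points of $\Theta$ within $\ell_\infty$ distance $1/N$ of a maximizer of $l_N$ have uniform measure at least $(2BN)^{-d}$. By (1), $Nl_N\ge N\max l_N-2d$ at these points. Hence
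$$\max l_N-\mathbb E_{\nu^r}l_N\le nF_r+\frac{d(2+\log(2BN))}N. \tag{12}$$

It remains to compare $l_N$ with $l$, now averaging over the sample. Use the partition for $(\delta,s)$. By (5), for all $v$ and $\theta$,
$$\Big|\log p_\theta(v)-\sum_i\log p^i_\theta(v_{V_i})\Big|\le2BD\delta n .$$
The $i$-th summand lies in $[-C|V_i|,0]$. It depends on at most $D|V_i|\le Ds$ parameters and is 2-Lipschitz in them for the $\ell_1$ norm.

Cover the range of these parameters to $\ell_\infty$ accuracy $1/N$ by a grid of at most $(2BN)^{Ds}$ points. By Hoeffding's maximal inequality, the expected largest deviation over this grid between the sample mean and the true mean of the summand is at most
$$C|V_i|\sqrt{\frac{\log\big(2(2BN)^{Ds}\big)}{2N}}\le C|V_i|\sqrt{\frac{Ds\log(2BN)}N}.$$
Passing from the grid to all parameters adds at most $4D|V_i|/N$. Summing over blocks,
$$\frac1n\,\mathbb E\sup_\Theta|l_N-l|\le4BD\delta+\frac{4D}N+C\sqrt{\frac{Ds\log(2BN)}N}. \tag{13}$$

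Finally, $\max l\le\mathbb E\max l_N$, so
$$n\,\mathbb E\operatorname{gap}(\theta^{[r]})\le\mathbb E\big[\max l_N-l_N(\theta^{[r]})\big]+\mathbb E\sup_\Theta|l_N-l|.$$
Substituting (11)–(13) gives (2). $\square$

## C Proofs of Theorem 2 and Proposition 3

### C.1 A model that encodes constraints

Take $m$ hidden spins $h_u\in\{\pm1\}$ and functions $f_e(h)\in\{\pm1\}$. Each function involves at least one spin, and each spin is involved in at most $\Delta$ functions. For each $e$, store a visible variable $v_e\in\{-1,0,1\}$ at one of the sites that $f_e$ involves. Use the potentials
$$\phi_u=h_u,\qquad\phi_e=\mathbf 1\{v_e=f_e(h)\}.$$
Summing over $v_e$ gives the factor $e^{\theta_e}+2$, whatever $h$ is. So under $p_\theta$ the spins are independent, with means $\tanh\theta_u$.

**Lemma C.1.** *Let $P$ be the point mass at $v=(f_e(\tau))_e$, where $\tau\in\{\pm1\}^m$. Let $Z(h)=\#\{e:f_e(h)\ne v_e\}$. Then, for all $\theta\in\Theta$ and $0<c\le\log2$,*
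$$\max_\Theta l-l(\theta)\ge c\,\mathbb E_\theta Z-\Big(\frac{c^2\Delta^2}8+(1+2\Delta)e^{-B}\Big)m .$$

*Proof.* Taking $\theta_u=B\tau_u$ and $\theta_e=B$ gives
$$\max l\ge-m\log(1+e^{-2B})-\Delta m\log(1+2e^{-B})\ge-(1+2\Delta)e^{-B}m.$$
For any $\theta$, if $f_e(h)\ne v_e$ then $p_\theta(v_e|h)=1/(e^{\theta_e}+2)\le\frac12$. Hence $l(\theta)\le\log\mathbb E_\theta e^{-cZ}$. Changing one spin changes $Z$ by at most $\Delta$. The bounded differences inequality for independent variables then gives
$$l(\theta)\le-c\,\mathbb E_\theta Z+c^2\Delta^2m/8. \qquad\square$$

### C.2 Proof of Theorem 2

Theorem 1 shows that statement 1 implies statement 2.

For statement 2 implying statement 3, stop the algorithm after $T$ iterations if it has not yet produced $\theta^{[r]}$. By Markov's inequality, this adds at most $C(r+1)/(aT)$ to the expected gap. Each sweep consists of $\Delta+1$ parallel local updates, so the stopped algorithm has radius $O(\Delta T)$.

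Now suppose that $\mathcal G$ is not hyperfinite. We show that statement 3 fails. There is $\delta\in(0,1]$ with $\sup_{\mathcal G}s_G(\delta)=\infty$. Given $L$, put $s=(\Delta+1)^{L+1}$ and choose $G\in\mathcal G$ with $s_G(\delta)>s$.

***Step 1: Finding a subgraph in which small sets expand.***

Start with $W=V$. While some nonempty $S\subseteq W$ with $|S|\le s$ has at most $\delta|S|/2$ edges to $W\setminus S$, remove $S$ from $W$. The removed sets and the singletons of the final $W$ form a partition with at most $\delta n/2+\Delta|W|/2$ crossing edges. This number exceeds $\delta n$, so $m:=|W|>\delta n/\Delta$.

Let $E_W$ be the set of edges inside $W$. Every $F:W\to[0,\infty)$ supported on at most $s$ sites satisfies
$$\sum_{uw\in E_W}|F(u)-F(w)|\ge\frac\delta2\sum_{u\in W}F(u). \tag{14}$$
This follows by integrating the expansion bound over the level sets $\{F>t\}$.

Use the model of Section C.1 on $W$, with $f_{uw}(h)=h_uh_w$ for $uw\in E_W$, and make all other sites trivial. It has $q\le2\cdot3^\Delta$ and $D=\Delta+1$.

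***Step 2: A local rule violates many constraints.***

The argument is a finite form of the spectral bound for factors of i.i.d. processes; compare [24]. Let $\tau$ be uniform on $\{\pm1\}^W$, and let the data be $v_{uw}=\tau_u\tau_w$. Take any rule of radius $L$ and fix its randomness. Its output $\theta_u(\tau)$ depends only on the signs within distance $L+1$ of $u$, and $\theta_u(-\tau)=\theta_u(\tau)$.

Generate $h\sim p_{\theta(\tau)}$ by setting $h_u=1$ exactly when $\omega_u\le\tanh\theta_u(\tau)$, where the $\omega_u$ are independent and uniform on $[-1,1]$. Fix the $\omega_u$ as well. Then $y_u(\tau):=\tau_uh_u$ is an odd $\pm1$-valued function of $\tau$, and
$$Z=\#\{uw\in E_W:y_u\ne y_w\}.$$

Let $\hat y_u(S)$, for $S\subseteq W$, be the Fourier–Walsh coefficients of $y_u$. Oddness gives $\hat y_u(\emptyset)=0$. For $S\ne\emptyset$, the function $u\mapsto\hat y_u(S)^2$ is supported in the ball of radius $L+1$ around any one point of $S$. This ball has at most $s$ sites. Apply (14) to each of these functions and sum over $S$. Parseval's identity and the Cauchy–Schwarz inequality give
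$$\frac{\delta m}2\le\sum_{uw\in E_W}\|y_u-y_w\|_{L^2}\|y_u+y_w\|_{L^2}\le4\sum_{uw\in E_W}\sqrt{\Pr[y_u\ne y_w]}\le4\sqrt{\frac{\Delta m}2\,\mathbb E_\tau Z}.$$
Thus $\mathbb E_\tau Z\ge\beta m$, where $\beta=\delta^2/(32\Delta)$. This remains true after averaging over all the randomness that we fixed.

Apply Lemma C.1 with $c=4\beta/\Delta^2$, and with $B$ so large that $(1+2\Delta)e^{-B}\le\beta^2/\Delta^2$. On average over $\tau$, and hence for some $\tau$, the expected gap is at least
$$\frac{\beta^2m}{\Delta^2n}\ge\frac{\beta^2\delta}{\Delta^3}.$$
Neither this bound nor $(q,D,B)$ depends on $L$. So statement 3 fails. $\square$

### C.3 Proof of Proposition 3

By the PCP theorem, there is $\beta>0$ for which the following problem is NP-hard [25]. Given a 3-CNF formula on $m$ variables, each occurring in five clauses, decide whether it is satisfiable or every assignment violates at least $\beta m$ clauses.

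Use the model of Section C.1, with $f_e=1$ when clause $e$ holds and $f_e=-1$ otherwise. Let $P$ be the point mass at $v\equiv1$. Its graph has $m$ sites and degree at most 10. If the formula is satisfiable, Lemma C.1 applies. Choosing $c$, then $B$, then $\varepsilon_0$, we can ensure that
$$\operatorname{gap}(\theta)\le3\varepsilon_0\quad\Longrightarrow\quad\mathbb E_\theta Z\le\beta m/2.$$
An algorithm with expected gap at most $\varepsilon_0$ finds such a $\theta$ with probability at least $2/3$. In the other case, $\mathbb E_\theta Z\ge\beta m$ for every $\theta$. The spins are independent, so $\mathbb E_\theta Z$ can be computed to the required precision in polynomial time. This decides the problem and proves the first assertion.

For the second assertion, add isolated trivial sites until $n=m^2$. The graph has at most $5m$ edges. If $\delta\ge5/m$, singleton blocks suffice. Otherwise the connected components, of size at most $m<5/\delta$, suffice. So $s_G(\delta)\le5/\delta$ for all $\delta\le1$. Expected gap $\varepsilon_0/m$ on this graph is expected gap $\varepsilon_0$ on the original one, and time $\operatorname{poly}(n,m/\varepsilon_0)$ is polynomial in $m$. $\square$
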